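\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{\bf A Single-Cell Proof of the Breakdown Point of Joint MCD Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A detector built on Mahalanobis distances is only as reliable as its estimates of location and scatter. Zhang, Hu, Peng and Tian recently introduced joint casewise and cellwise minimum covariance determinant (MCD) estimators for multi-class data and proved that both have a high breakdown point. We give one short proof of both results. It rests on the observation that, under a lower bound on the eigenvalues, the normalized Gaussian loss of a row is at least the loss of any one of its cells. A single clean retained cell therefore bounds the mean and the variance of its column at the same time. The same inequality shows that the breakdown bound is sharp. With one further step, we show that location and scatter each attain it exactly.
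\end{abstract}

\maketitle

\section{Introduction}

Many detection procedures describe a reference population by its means and covariance matrices and flag the samples that lie far from it. Since the reference data may be corrupted too, these parameters must be estimated robustly. The usual guarantee is the finite-sample breakdown point \cite{DH}, the smallest fraction of the data whose replacement can ruin the estimate. Corruption is commonly modeled in two ways. Casewise contamination replaces whole rows, and the MCD estimator \cite{R84} is designed for it. Cellwise contamination replaces individual entries and is handled by the cellwise MCD of Raymaekers and Rousseeuw \cite{RR}.

Several breakdown results are available in the cellwise setting. For one class of size $n$ with at least $h$ retained cells per column, \cite[Proposition~2]{RR} gives the sharp lower bound $(n-h+1)/n$. Related bounds hold for multi-group Gaussian mixtures with well-separated clusters \cite{PWF} and for trimmed regression \cite{LTS}. In their framework for detecting AI-related content, Zhang, Hu, Peng and Tian \cite{ZHPT} couple $K$ classes through a penalty. Their main theoretical result \cite[Theorems~6.3 and~6.4]{ZHPT} is that the joint cellwise and casewise estimators both have breakdown point at least $\min_k(n_k-h_k+1)/n_k$.

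The proof in \cite{ZHPT}, whose pattern goes back to \cite{RR}, treats the two parts of the likelihood in turn. It first excludes explosion of the scatter, using eigenvalue interlacing and estimates for the log-determinants of principal submatrices. It then feeds this conclusion into a second contradiction argument, on the Mahalanobis terms, to bound the location. Sharpness is obtained from the fixed-point equations of the EM algorithm. The three stages are then redone for the casewise estimator.

We replace these stages by one scalar inequality. A Gaussian vector whose covariance has all eigenvalues at least $a$ contains independent noise of variance $a$ in every coordinate. It follows that deleting a cell can only lower the suitably normalized loss. We delete all cells but one, which leaves a problem with one observation in one dimension.

Much of the surrounding argument is inherited. Comparing the optimum with a fit that ignores the outliers, and counting to find a clean retained observation, are standard for trimmed estimators \cite{V,MN}, and we use both steps as in \cite{RR,ZHPT}. A lower bound on the scale is used to bound densities in the breakdown proofs of \cite{H,CH}, and splitting white noise off a Gaussian vector is a textbook device. The closest relative of our inequality is the likelihood decomposition in \cite[Proposition~5]{RR}, which serves there to design the algorithm and to show that partial Mahalanobis distances are monotone. Our inequality could also be derived from that decomposition. What we have not seen before is its use to reduce the breakdown problem to a single cell. This paper makes three contributions:
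\begin{enumerate}
\item We prove Theorems~6.3 and~6.4 of \cite{ZHPT} together, with location and scatter controlled by the same inequality. The proof needs no interlacing, determinant estimates or sequences of contaminated samples.
\item We obtain explicit bounds on the estimates, valid for any clean data and any nonnegative penalty.
\item We show that the location and explosion breakdown points each equal the lower bound. The sharpness arguments in \cite{ZHPT} conclude that at least one of the two does.
\end{enumerate}

Section~\ref{sec:est} recalls the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their scope. The appendices contain remarks on the definition of the estimators and all proofs.

\section{Multi-class robust estimation}\label{sec:est}

We follow the setting of \cite{ZHPT}. The data $Z$ consist of matrices $Z^{(k)}\in\mathbb R^{n_k\times q}$ with rows $z_i^{(k)}$, $k=1,\ldots,K$. Integers $1\le h_k\le n_k$ and constants $a_k>0$ are fixed. Class $k$ has a location $\mu^{(k)}\in\mathbb R^q$ and a symmetric scatter matrix $\Sigma^{(k)}=(\sigma^{(k)}_{ij})$ subject to
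\begin{equation}\label{eq:constraint}
\Sigma^{(k)}=\Theta\odot\Gamma^{(k)},\qquad \lambda_{\min}(\Sigma^{(k)})\ge a_k .
\end{equation}
Here $\odot$ is the entrywise product and the shared factor $\Theta$ has unit diagonal. The classes are coupled by a penalty modeled on \cite{GLMZ},
\begin{equation}\label{eq:penalty}
\mathbf P=\lambda_1\sum_{i\ne j}|\theta_{ij}|+\lambda_2\sum_{k=1}^K\sum_{i\ne j}|\gamma_{ij}^{(k)}|,\qquad \lambda_1,\lambda_2>0 .
\end{equation}

A mask $W$ is a family of matrices $W^{(k)}\in\{0,1\}^{n_k\times q}$. The set of cells that it retains in row $i$ of class $k$ is $A_i^{(k)}=\{j:w_{ij}^{(k)}=1\}$. For $A\subseteq\{1,\ldots,q\}$, a subscript $A$ selects the subvector or principal submatrix, and
\[
\ell_A(\mu,\Sigma;z)=\ln|\Sigma_A|+|A|\ln(2\pi)+(z_A-\mu_A)^\top\Sigma_A^{-1}(z_A-\mu_A),\qquad \ell_\varnothing=0 .
\]
Thus $e^{-\ell_A/2}$ is the density of $\mathcal N(\mu_A,\Sigma_A)$ at $z_A$.

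\subsection{Joint casewise MCD estimator}

A mask is admissible for the casewise estimator if each $W^{(k)}$ has $h_k$ rows of ones and is zero elsewhere. The estimator minimizes
\[
\mathcal L_{\rm case}=\sum_{k,i}\ell_{A_i^{(k)}}\bigl(\mu^{(k)},\Sigma^{(k)};z_i^{(k)}\bigr)+\mathbf P
\]
over admissible masks and parameters satisfying \eqref{eq:constraint}.

\subsection{Joint cellwise MCD estimator}

A mask is admissible for the cellwise estimator if every column of $W^{(k)}$ has at least $h_k$ ones. Given fixed flagging costs $b_j^{(k)}\ge0$, the estimator minimizes
\[
\mathcal L_{\rm cell}=\sum_{k,i}\ell_{A_i^{(k)}}\bigl(\mu^{(k)},\Sigma^{(k)};z_i^{(k)}\bigr)+\sum_{k,i,j}b_j^{(k)}\bigl(1-w_{ij}^{(k)}\bigr)+\mathbf P,
\]
again subject to \eqref{eq:constraint}. Both minima are attained (\ref{app:details}), and our results hold for any choice among the minimizers.

\subsection{Unified form of the objectives}

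For $a>0$, define the normalized loss
\[
\rho_A(\mu,\Sigma;z)=\ell_A(\mu,\Sigma;z)-|A|\ln(2\pi a).
\]
Let $\rho_i^{(k)}$ be its value for row $i$ of class $k$, with $A=A_i^{(k)}$ and $a=a_k$, and put
\[
F=\sum_{k,i}\rho_i^{(k)}+\mathbf P .
\]
Each objective differs from $F$ by a function of the mask alone. There are finitely many masks, so the gap $G$ between the largest and smallest values of this function is finite. It does not depend on the data. Hence, for either estimator,
\begin{equation}\label{eq:compare}
F(\text{minimizer})\le F(\text{any feasible point})+G .
\end{equation}

\section{Theoretical properties}\label{sec:theory}

We first state the inequality on which everything rests, and then the breakdown results. The proofs are in \ref{app:proofs}.

\subsection{Monotonicity of the normalized loss}

\begin{lemma}[Single-Cell Bound]\label{lem:cell}
If $\lambda_{\min}(\Sigma)\ge a>0$, then $\rho_B\le\rho_A$ whenever $B\subseteq A$. In particular, $\rho_A\ge0$, and
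\begin{equation}\label{eq:cell}
\ln\frac{\sigma_{jj}}{a}+\frac{(z_j-\mu_j)^2}{\sigma_{jj}}\le\rho_A(\mu,\Sigma;z)\qquad\text{for every }j\in A .
\end{equation}
\end{lemma}

Since $\sigma_{jj}\ge a$, both terms on the left of \eqref{eq:cell} are nonnegative, so each is at most $\rho_A$. Neither term involves the correlations or the other cells of the row, which may be contaminated.

\subsection{Finite-sample breakdown property}

The next two definitions restate \cite[Definitions~6.1--6.3]{ZHPT}. Let $Z^\star$ be the clean data. For an integer vector $\mathbf r$ with $0\le r_k\le n_k$, put $\beta(\mathbf r)=\max_k r_k/n_k$.

\begin{definition}[Joint Contamination]
A sample belongs to $\mathcal C_{\rm case}(\mathbf r)$ if it differs from $Z^\star$ in at most $r_k$ rows of class $k$, for every $k$. It belongs to $\mathcal C_{\rm cell}(\mathbf r)$ if it differs from $Z^\star$ in at most $r_k$ cells of each column of class $k$, for every $k$.
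\end{definition}

\begin{definition}[Joint Breakdown Points]
The location, explosion and implosion breakdown points are the smallest values of $\beta(\mathbf r)$ for which, respectively,
\begin{gather*}
\sup_Z\max_k\|\widehat\mu^{(k)}(Z)-\widehat\mu^{(k)}(Z^\star)\|_2=\infty,\\
\sup_Z\max_k\lambda_{\max}\bigl(\widehat\Sigma^{(k)}(Z)\bigr)=\infty,\qquad
\inf_Z\min_k\lambda_{\min}\bigl(\widehat\Sigma^{(k)}(Z)\bigr)=0 .
\end{gather*}
The value is $1$ if no such $\mathbf r$ exists. They are written $\varepsilon^*_{{\rm cell},\mu}$, $\varepsilon_{{\rm cell},+}$, $\varepsilon_{{\rm cell},-}$ when $Z$ ranges over $\mathcal C_{\rm cell}(\mathbf r)$, and $\delta^*_{{\rm case},\mu}$, $\delta_{{\rm case},+}$, $\delta_{{\rm case},-}$ when $Z$ ranges over $\mathcal C_{\rm case}(\mathbf r)$.
\end{definition}

Set
\[
\beta_0=\min_{1\le k\le K}\frac{n_k-h_k+1}{n_k},
\]
which equals $(n-h+1)/n$ when all $n_k=n$ and all $h_k=h$. In the next two theorems, $\mathbf P$ may be \eqref{eq:penalty} or any other fixed nonnegative real-valued function of $(\Theta,\{\Gamma^{(k)}\})$ for which minimizers exist.

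\begin{theorem}[Joint Cellwise Breakdown Point]\label{thm:cell}
Let $h_k\ge\lfloor n_k/2\rfloor+1$ for all $k$. At every $Z^\star$, the joint cellwise estimator satisfies
\[
\varepsilon_{{\rm cell},-}=1,\qquad \varepsilon_{{\rm cell},+}\ge\beta_0,\qquad \varepsilon^*_{{\rm cell},\mu}\ge\beta_0 .
\]
\end{theorem}

\begin{theorem}[Joint Casewise Breakdown Point]\label{thm:case}
Let $h_k\ge\lfloor n_k/2\rfloor+1$ for all $k$. At every $Z^\star$, the joint casewise estimator satisfies
\[
\delta_{{\rm case},-}=1,\qquad \delta_{{\rm case},+}\ge\beta_0,\qquad \delta^*_{{\rm case},\mu}\ge\beta_0 .
\]
\end{theorem}

These are Theorems~6.3 and~6.4 of \cite{ZHPT}. We omit the hypothesis that the clean classes are in general position, which is stated there but is not needed in either proof. Explicit bounds on the estimates are given in \eqref{eq:bounds}.

\begin{theorem}[Exact Breakdown Points]\label{thm:exact}
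Let $h_k\ge\lfloor n_k/2\rfloor+1$ for all $k$, and let $\mathbf P$ be the penalty \eqref{eq:penalty}. At every $Z^\star$, the breakdown points in Theorems~\ref{thm:cell} and~\ref{thm:case} satisfy
\[
\varepsilon_{{\rm cell},+}=\varepsilon^*_{{\rm cell},\mu}=\delta_{{\rm case},+}=\delta^*_{{\rm case},\mu}=\beta_0 .
\]
\end{theorem}

Theorem~\ref{thm:exact} is not used to prove the other two. Its scatter part already gives the sharpness of $\beta_0$ asserted in \cite{ZHPT}. Its location part shows that the mean cannot stay bounded either, so the most vulnerable class determines the robustness of both estimates.

\section{Conclusion}\label{sec:conc}

The eigenvalue constraint does more than prevent implosion: it makes the normalized loss monotone in the set of retained cells. The breakdown bounds for both joint MCD estimators then follow by inspecting one clean cell per column. Like the breakdown theorems of \cite{ZHPT}, our results concern global minimizers with fixed tuning constants. The convergence of the algorithms in \cite{ZHPT} and the robustness of the stationary points they return are separate questions, which we have not addressed.

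\appendix

\section{Details of the estimators}\label{app:details}

\subsection{Existence of minimizers}

Fix the data and an admissible mask, and take the penalty \eqref{eq:penalty}. By Lemma~\ref{lem:cell}, all terms of $F$ are nonnegative, so each is bounded on a sublevel set of $F$. Every column has a retained cell, so \eqref{eq:cell} bounds $\gamma_{jj}^{(k)}=\sigma_{jj}^{(k)}$ and $\mu_j^{(k)}$. The penalty bounds the off-diagonal entries of $\Theta$ and $\Gamma^{(k)}$. As $F$ is continuous and the feasible set is closed, the sublevel sets are compact. The minimum over the finitely many masks is therefore attained.

\subsection{Normalization of the covariance decomposition}

To identify the factors, \cite{ZHPT} takes $\theta_{ij}$ to be the root mean square of the $K$ class correlations, with $\gamma_{ij}^{(k)}=0$ when $\theta_{ij}=0$. The proofs below hold whether or not this rule is imposed as a constraint. The rule does not involve the locations, and our comparison points satisfy it, since they have $\Theta=I_q$ and diagonal $\Gamma^{(k)}$. Minimizers also still exist. Under the rule, the $(i,j)$ part of \eqref{eq:penalty} is a nonnegative function of the scatter matrices that is continuous where $\theta_{ij}>0$ and zero elsewhere, hence lower semicontinuous. The sublevel sets in the variables $(\mu^{(k)},\Sigma^{(k)})_k$ thus remain compact.

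\section{Proofs for results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cell}}

\begin{proof}
Let $Y\sim\mathcal N(\mu,\Sigma-aI_q)$, a possibly degenerate Gaussian vector. Adding independent $\mathcal N(0,a)$ noise to each coordinate of $Y$ gives a $\mathcal N(\mu,\Sigma)$ vector. Computing the continuous density of its coordinates in $A$ by conditioning on $Y$, and multiplying by $(2\pi a)^{|A|/2}$, we obtain
\[
e^{-\rho_A/2}=\mathbb E\prod_{j\in A}e^{-(z_j-Y_j)^2/(2a)} .
\]
Every factor lies in $(0,1]$, so $\rho_B\le\rho_A$ for $B\subseteq A$. The last two claims are the cases $B=\varnothing$ and $B=\{j\}$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:cell} and~\ref{thm:case}}

\begin{proof}
Implosion is excluded by \eqref{eq:constraint}. Let $\beta(\mathbf r)<\beta_0$, so that $r_k\le n_k-h_k<h_k$ for all $k$. Take $Z$ in $\mathcal C_{\rm cell}(\mathbf r)$ or $\mathcal C_{\rm case}(\mathbf r)$, according to the estimator.

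Since $r_k\le n_k-h_k$, some admissible mask retains only clean cells. Apply \eqref{eq:compare} to this mask with $\mu^{(k)}=0$, $\Theta=I_q$ and $\Gamma^{(k)}=a_kI_q$, where the loss of a row is $\rho_A=\|z_A\|_2^2/a_k$. At every minimizer,
\[
F\le M:=\sum_k\|Z^{\star(k)}\|_F^2/a_k+\mathbf P(I_q,\{a_kI_q\})+G .
\]
All terms of $F$ are nonnegative, so each $\rho_i^{(k)}$ is at most $M$.

Since $r_k<h_k$, the minimizer retains a clean cell $z_{ij}^{\star(k)}$ in every column $j$ of every class $k$. Inequality \eqref{eq:cell} for this cell gives
\begin{equation}\label{eq:bounds}
\widehat\sigma_{jj}^{(k)}\le a_ke^M,\qquad \bigl(\widehat\mu_j^{(k)}-z_{ij}^{\star(k)}\bigr)^2\le Ma_ke^M .
\end{equation}
The constant $M$ does not depend on $Z$. Hence $\widehat\mu^{(k)}$ and $\lambda_{\max}(\widehat\Sigma^{(k)})\le\operatorname{tr}\widehat\Sigma^{(k)}$ are bounded uniformly in $Z$.
\end{proof}

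\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Only the upper bounds remain, and we treat both estimators together. Breakdown points are at most $1$, so assume $\beta_0<1$. Choose a class attaining the minimum in $\beta_0$ and drop its index. Then $h\ge2$. In this class, replace $z^\star_{i1}$ by $ic$ for $i=1,\ldots,n-h+1$, and let $c\to\infty$. This is both a casewise and a cellwise contamination with $\beta(\mathbf r)=\beta_0$. Let $R$ be the largest absolute entry of $Z^\star$.

For large $c$, apply \eqref{eq:compare} to any admissible mask, with zero locations, $\Theta=I_q$ and every $\Gamma^{(k)}=c^2I_q$. All data entries are $O(c)$, so $F=O(\ln c)$ at this point. Hence each $\rho_i$ and $\mathbf P$ are $O(\ln c)$, uniformly over minimizers. Fix a minimizer, and let $S$ be the set of rows of the chosen class whose first cell it retains. Then $|S|\ge h\ge2$. Only $h-1$ first cells are clean, so $S$ includes a contaminated row.

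\emph{Scatter.} Two retained first cells differ by at least $c-R$, so one of them is at distance at least $(c-R)/2$ from $\widehat\mu_1$. By \eqref{eq:cell}, $(c-R)^2/\widehat\sigma_{11}=O(\ln c)$. Therefore $\lambda_{\max}(\widehat\Sigma)\ge\widehat\sigma_{11}\to\infty$.

\emph{Location.} Let $u_i\in\mathbb R^q$ equal $\widehat\Sigma_{A_i}^{-1}(z_i-\widehat\mu)_{A_i}$ on $A_i$ and zero elsewhere. The location is unconstrained, so the gradient $-2\sum_iu_i$ of the objective with respect to $\mu$ vanishes. In particular, $\sum_{i\in S}u_{i1}=0$. For $i\in S$ we have $z_{i1}-\widehat\mu_1=\sum_j\widehat\sigma_{1j}u_{ij}$, and summing over $S$ gives
\begin{equation}\label{eq:score}
\sum_{i\in S}z_{i1}-|S|\,\widehat\mu_1=\sum_{j\ne1}\widehat\sigma_{1j}\sum_{i\in S}u_{ij}.
\end{equation}
For $j\ne1$, the penalty gives $|\widehat\sigma_{1j}|=|\widehat\theta_{1j}\widehat\gamma_{1j}|\le\mathbf P^2/(\lambda_1\lambda_2)=O(\ln^2c)$. Also, by Lemma~\ref{lem:cell} at $z=\widehat\mu$,
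\[
a\|u_i\|_2^2\le u_i^\top\widehat\Sigma u_i=\rho_i-\rho_{A_i}(\widehat\mu,\widehat\Sigma;\widehat\mu)\le\rho_i=O(\ln c).
\]
The right side of \eqref{eq:score} is thus $o(c)$. Since $\sum_{i\in S}z_{i1}\ge c-nR$ and $|S|\le n$, we conclude that $\widehat\mu_1\to\infty$.
\end{proof}

\end{document}
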